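# Existence in the Small for Double Integrals

Claude

*Autonomous unpublished manuscript*

## 1. - Introduction

The subject of this article is the problem

$$(P)\qquad \text{minimize}\left\{\Lambda(u):=\int_\Omega L(x,u,\nabla u)\,dx\ :\ u\in\varphi+W^{1,1}_0(\Omega)\right\},$$

where $\Omega$ is a bounded convex open subset of the plane, $u$ is real-valued, and $L(x,u,p)$ is convex in $p$.

For single integrals, very little is needed to solve such a problem locally. Clarke and Loewen [5] call a convex function *strictly convex at infinity* if its graph contains no ray. Extending work of Clarke and Vinter [6], they prove the following, which we state informally.

THEOREM [5, Cor. 6.4]. *Suppose a single integral has a locally Lipschitz Lagrangian which is convex, and strictly convex at infinity, in the velocity. Then endpoints that are close enough to a given point, and are joined by a chord of bounded slope, are joined by a strong local minimizer. All the solutions of this local problem are Lipschitz.*

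We ask whether this remains true for double integrals, with the chord condition replaced by its classical counterpart, the bounded slope condition. The answer turns on a hypothesis that plays no part for single integrals. Precise statements are given in §3.

THEOREM. *Existence in the small holds for double integrals under the bounded slope condition if $L$ is convex and strictly convex at infinity in $p$, locally Hölder in $(x,u)$, and $L_p$ is locally Hölder in $p$, uniformly in $(x,u)$. It fails for a $C^1$ Lagrangian $L(x,p)$ which is strictly convex in $p$ and has quadratic growth.*

The positive assertion requires no ellipticity, no superlinear growth and no upper growth condition, and the graph of $L(x,u,\cdot)$ may have flat pieces arbitrarily far out. By contrast, the Lipschitz estimates we know for general nonautonomous integrals, such as [7] and [10], assume quantitative convexity for large $|p|$ together with growth bounds. The counterexample is a small perturbation of the Dirichlet integrand. For non-Lipschitz minimizers of such perturbations in the vector-valued case, see [20].

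For Lagrangians $\ell(p)+g(x,u)$ with $g$ Lipschitz in $u$, no differentiability is needed, and we obtain an intermediate existence theorem with an explicit condition on the size of $\Omega$. When $\ell$ is superlinear this condition always holds. Hence, in the plane, the bounded slope condition makes all solutions Lipschitz for *every* convex superlinear $\ell$.

Results of this last kind, in any dimension, go back to Stampacchia [19], who assumed uniform convexity. Bousquet and Brasco [2] require a form of uniform convexity outside a ball, which implies superlinearity; see [9] and [11] for related results under partial uniform convexity. Our theorem removes that hypothesis from the Main Theorem of [2] in dimension two. We claim nothing in higher dimensions.

Both existence proofs estimate the flux $L_p$ rather than the gradient. The first uses auxiliary Lagrangians as in [5] and the freezing method of [12]. It also uses the planar device of combining an energy estimate with a maximum principle on circles, as in [8], [14], [17] and [18]. The second proof applies Morse theory to a function of two points.

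Section 2 collects preliminaries. Section 3 states the results and constructs the counterexample. Existence in the small is proved in §§4 and 5, and the intermediate theorem in §6.

## 2. - Technical background

We write $B(x,\rho)$ for an open disc, $B$ for $B(0,1)$, and $J(a_1,a_2)=(-a_2,a_1)$. Convex integrands are finite everywhere.

A convex function is *regular* if it is $C^\infty$ and its Hessian lies between two positive multiples of the identity. Suppose $\ell$ is regular and $g$ is smooth with $g_u$ bounded. It is classical [15] that $W^{1,2}$ minimizers of $\int \ell(\nabla u)+g(x,u)$ are smooth in the interior, and up to any open part of the boundary where the boundary and the data are smooth.

### 2.1 *A measure of strict convexity at infinity*

For convex $\ell:\mathbb R^2\to\mathbb R$ and $0<r<s$, set

$$\Gamma_\ell(r,s)=\inf\left\{\frac{\langle q'-q,p'-p\rangle}{|p'-p|}\ :\ |p|\le r,\ |p'|\ge s,\ q\in\partial\ell(p),\ q'\in\partial\ell(p')\right\}.$$

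This quantity is nonnegative and nondecreasing in $s$.

PROPOSITION 2.1. (a) *If $\ell$ is strictly convex at infinity, then $\Gamma_\ell(r,s)>0$ for large $s$.*

(b) *If $\ell$ is superlinear, then $\Gamma_\ell(r,s)\to\infty$ as $s\to\infty$.*

(c) *If convex functions $\ell_k$ converge to $\ell$ uniformly near $s\overline B$ and $r_k\to r$, then $\liminf\Gamma_{\ell_k}(r_k,s)\ge\Gamma_\ell(r,s)$.*

PROOF. By monotonicity of $\partial\ell$, the quotient does not increase when $p'$ is replaced by the point of $[p,p']$ of norm $s$. The infimum is therefore taken over a compact set and is attained. Subgradients of $\ell_k$ at points of $s\overline B$ are bounded and cluster at subgradients of $\ell$, which gives (c).

If $\Gamma_\ell(r,s)=0$, then $\ell$ is affine on a segment joining $r\overline B$ to the circle of radius $s$. Were this so for all $s$, a limit of these segments would give a ray in the graph. This proves (a). For (b), note that the quotient is at least $(\ell(p')-\ell(p))/|p'-p|-|q|$. ∎

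We shall also use the fact that $\ell$ is strictly convex at infinity exactly when all its subgradients lie in $\operatorname{int}\operatorname{dom}\ell^*$ [5, Def. 2.1].

### 2.2 *Boundary data*

A *datum of rank $r$* is a pair $(\Omega,\varphi)$, with $\Omega\subset\mathbb R^2$ bounded, convex and open, satisfying the bounded slope condition: for each $y\in\partial\Omega$ there are $a^\pm\in r\overline B$ with

$$\langle a^-,x-y\rangle\le\varphi(x)-\varphi(y)\le\langle a^+,x-y\rangle\qquad\text{for all }x\in\partial\Omega. \tag{2.1}$$

We always extend $\varphi$ to an $r$-Lipschitz function on $\mathbb R^2$. The datum is *smooth* if $\partial\Omega$ and $\varphi|_{\partial\Omega}$ are $C^\infty$.

By [2, Lemma 2.6 and Remark 2.7], there are smooth data $(\Omega_k,\varphi_k)$ of rank $r_k\le r+2$ such that $\Omega\subset\Omega_k$, $\Omega_k\to\Omega$ in the Hausdorff metric, and $\varphi_k=\varphi$ on $\partial\Omega$. Applying this to large multiples of $\varphi$ and taking a diagonal sequence, we may assume $r_k\to r$.

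PROPOSITION 2.2. *Let $O$ be a bounded neighbourhood of $\overline\Omega$. Let $F(x,u,p)$ be measurable in $x\in O$ and convex in $p$, with $F(\cdot,0,0)\in L^1(O)$ and*

$$|F(x,u,p)-F(x,u',p')|\le C(|u-u'|^\alpha+|p-p'|)$$

*for some $\alpha\in(0,1]$. Let continuous integrands $F_k$ satisfy $\int_O\sup_{|u|+|p|\le n}|F_k-F|\,dx\to0$ for each $n$. Suppose that for large $k$, $\int_{\Omega_k}F_k$ has a minimizer $u_k$ in $\varphi_k+W^{1,2}_0(\Omega_k)$ with $|\nabla u_k|\le s$. Then $\int_\Omega F$ has a minimizer $u$ in $\varphi+W_0^{1,1}(\Omega)$ with $|\nabla u|\le s$.*

PROOF. A subsequence of $u_k$ converges uniformly on $\overline\Omega$ to an $s$-Lipschitz function $u$ equal to $\varphi$ on $\partial\Omega$. Let $v$ be Lipschitz with the same boundary values. Extend it by $\varphi_k$ and compare it with $u_k$. Since $|\Omega_k\setminus\Omega|\to0$, weak lower semicontinuity gives

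$$\int_\Omega F(x,u,\nabla u)\le\int_\Omega F(x,v,\nabla v).$$

Such $v$ are dense in $\varphi+W^{1,1}_0(\Omega)$, where the functional is continuous. ∎

### 2.3 *The excess function*

For a differentiable convex $\ell$, let $\mathcal E_\ell(p',p)=\ell(p')-\ell(p)-\langle\nabla\ell(p),p'-p\rangle$. Suppose that for some $C_0\ge1$ and $\alpha\in(0,1]$,

$$\mathcal E_\ell(p+k,p)\le C_0|k|^{1+\alpha}\qquad\text{for all }p\text{ and all }|k|\le1. \tag{2.2}$$

Then, for $0<\lambda\le1$,

$$|\nabla\ell(p')-\nabla\ell(p)|\ge\lambda\quad\text{implies}\quad\mathcal E_\ell(p',p)\ge\tfrac12(2C_0)^{-1/\alpha}\lambda^{1+1/\alpha}. \tag{2.3}$$

To see this, take $k$ of length $(\lambda/2C_0)^{1/\alpha}$, directed opposite to $\nabla\ell(p')-\nabla\ell(p)$, in

$$0\le\mathcal E_\ell(p'+k,p)=\mathcal E_\ell(p',p)+\langle\nabla\ell(p')-\nabla\ell(p),k\rangle+\mathcal E_\ell(p'+k,p').$$

Together, (2.2) and (2.3) give $|\nabla\ell(p+k)-\nabla\ell(p)|\le C|k|^\alpha$ for $|k|\le1$. Let $\ell^\mu$ be the convolution of $\ell$ with a standard radial mollifier of radius $\mu\le1$. It inherits (2.2), and

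$$|\ell^\mu-\ell|\le C\mu^{1+\alpha},\qquad|\nabla\ell^\mu-\nabla\ell|\le C\mu^\alpha,\qquad\|\nabla^2\ell^\mu\|\le C\mu^{\alpha-1}. \tag{2.4}$$

## 3. - The main results

### 3.1 *Statement*

We write $\omega=(x,u)$ and work near $\omega=0$. Let $U$ be a neighbourhood of $0$ in $\mathbb R^3$, let $L:U\times\mathbb R^2\to\mathbb R$, and let $\alpha\in(0,1]$. In the following hypotheses $\omega,\omega'$ range over $U$, the vectors $p,p'$ range over an arbitrary bounded set, and $C$ may depend on that set.

(H1) $L(\omega,\cdot)$ is convex, and $|L(\omega,p)-L(\omega',p)|\le C|\omega-\omega'|^\alpha$.

(H2) $L(0,\cdot)$ is strictly convex at infinity.

(H3) $L(\omega,\cdot)$ is differentiable, and $|L_p(\omega,p)-L_p(\omega,p')|\le C|p-p'|^\alpha$.

Let $(P_R)$ denote problem $(P)$ with the added constraint $\|u\|_\infty<R$.

THEOREM 3.1. *Assume* (H1)-(H3). *For every $r>0$ there are $\delta,R,S>0$ with the following property. If $(\Omega,\varphi)$ is a datum of rank $r$, with $\Omega\subset\delta B$ and $|\varphi|<\delta$ on $\partial\Omega$, then $(P_R)$ has a solution, and every solution satisfies $|\nabla u|\le S$ a.e.*

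Hölder continuity in (H3) cannot be weakened to continuity.

THEOREM 3.2. *For every $\varepsilon>0$ there is a $C^1$ Lagrangian $L(x,p)=\frac12|p|^2+T(x,p)$, strictly convex in $p$, with $|T|+|\nabla T|\le\varepsilon(1+|p|)$, such that the following holds. On each disc $\Omega_k=B(0,2\cdot4^{-k})$, $k\ge1$, problem $(P)$ with $\varphi=0$ has a unique solution $u_k$. This solution is not Lipschitz, and $\|u_k\|_\infty\to0$.*

In particular, for any $R>0$ and all large $k$, the only solution of $(P_R)$ on $\Omega_k$ is $u_k$.

When the variables separate, (H3) can be dropped.

THEOREM 3.3. *Let $(\Omega,\varphi)$ be a datum of rank $r$ and let $L=\ell(p)+g(x,u)$. Assume that $\ell$ is convex, that $g$ is measurable in $x$ and $\kappa$-Lipschitz in $u$, and that $g(\cdot,0)\in L^1(\Omega)$. Suppose that for some $t>s>r$,*

$$\kappa\operatorname{diam}\Omega<\min\{\Gamma_\ell(r,s),\,2\Gamma_\ell(s,t)\}. \tag{3.1}$$

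*Then $(P)$ has a solution, and every solution satisfies $|\nabla u|\le t$ a.e.*

Proposition 2.1 gives the two extreme cases at once.

COROLLARY 3.4. *Let $\ell$, $g$ and $(\Omega,\varphi)$ be as in Theorem* 3.3, *without assuming* (3.1). *Then $(P)$ has solutions, all of them Lipschitz, in each of the following cases:*

(a) *$\ell$ is strictly convex at infinity, and $\kappa\operatorname{diam}\Omega$ is less than a positive number depending only on $\ell$ and $r$;*

(b) *$\ell$ is superlinear.*

### 3.2 *Examples*

EXAMPLE 1. Let $a_i>0$, $m_i>1$, $b_i$ and $g$ be Hölder functions of $(x,u)$. Theorem 3.1 applies to

$$\sum_{i=1}^2\big(|p_i-b_i|-1\big)_+^{m_i}+g\qquad\text{and to}\qquad\sum_{i=1}^2a_i\sqrt{1+(|p_i-b_i|-1)_+^2}+g.$$

Both degenerate on unbounded sets of gradients. The first has no restriction on $m_1/m_2$, and the second has linear growth.

The other two examples rest on a lemma. For $\eta>0$, let $\Sigma_\eta\subset\mathbb R^2$ be the staircase formed by the segments

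$$\{i\eta\}\times[i\eta,(i+1)\eta]\quad\text{and}\quad[i\eta,(i+1)\eta]\times\{(i+1)\eta\},\qquad i\in\mathbb Z.$$

LEMMA 3.5. *Fix a disc $D$, a number $\eta>0$ and positive integers $m,n$. There are functions $v,w\in C_c^\infty(D)$ and vector fields $b,c\in C_c^\infty(D;\mathbb R^2)$, with $b,c$ arbitrarily small in $C^m$, such that the fields*

$$P=\nabla w+b,\qquad\sigma=J\nabla v+c$$

*take values in $[0,n\eta]^2$, satisfy $(P_i,\sigma_i)\in\Sigma_\eta$ for $i=1,2$, and both equal $(n\eta,n\eta)$ on some disc.*

PROOF. We first build, in any given disc, a smooth compactly supported field with values in $Y=[0,\eta]^2$ which equals $(\eta,\eta)$ on a smaller disc and is arbitrarily close in $C^m$ to the gradient of a test function.

Let $\chi$ be a cutoff equal to $1$ near a point $x'$, and let $a=(\theta,\theta)$ with $\theta>0$ small. With $e_1,\dots,e_4$ the vertices of $Y$, consider the pyramid (compare [3])

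$$w_0(x)=\min\Big\{0,\ \max_i\langle e_i-a,x-x'\rangle-h\Big\}.$$

Since $a$ is interior to $Y$, the support of $w_0$ lies in the interior of $\{\chi=1\}$ for small $h>0$. Moreover $a+\nabla w_0\in Y$ a.e., and $a+\nabla w_0=(\eta,\eta)$ on a triangle. If $w$ is a fine mollification of $w_0$, then $\nabla w+\chi a$ is the desired field. Rotating the square gives a field of the form $J\nabla v+\chi a$ with the same properties.

Now start from $P=\sigma=0$. On a disc where $P=\sigma=(i\eta,i\eta)$, add to $\sigma$ a field of the second kind. Then, on a disc where $\sigma=((i+1)\eta,(i+1)\eta)$, add to $P$ a field of the first kind. Both operations keep the pairs of components on $\Sigma_\eta$. After $n$ rounds we are done. ∎

EXAMPLE 2 (proof of Theorem 3.2). Let $D_k$ be the disc with centre $(4^{-k},0)$ and radius $4^{-k-1}$. Choose cutoffs $0\le\chi_k\le1$ with disjoint supports and $\chi_k=1$ on $D_k$. Apply Lemma 3.5 in $D_k$ with $m=1$, $\eta$ small and $n\eta=k$, and call the resulting functions $v_k,w_k$.

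For $0<\theta<\frac12$, the map

$$(y_1,y_2)\mapsto\big(y_1+\theta(y_2-y_1),\ y_2+\theta(y_1-y_2)\big)$$

carries $\Sigma_\eta\cap[0,k]^2$ onto the graph of a continuous strictly increasing function $\gamma_k$. This function fixes $0$ and $k$, and $|\gamma_k(t)-t|\le\eta$. Extend it by the identity and set

$$\ell_k(p)=\sum_{i=1}^2\int_0^{p_i}\gamma_k(t)\,dt,\qquad b_k=b+\theta(\sigma-P),\qquad c_k=c+\theta(P-\sigma).$$

Then

$$\nabla\ell_k(\nabla w_k+b_k)=J\nabla v_k+c_k. \tag{3.2}$$

The $C^1$ norm of $\ell_k-\frac12|\cdot|^2$ is at most $4k\eta$. By choosing first $\eta$, then $b,c$, and finally $\theta$, we can make this norm and the $C^1$ norms of $b_k,c_k$ as small as we like. Define

$$L(x,p)=\tfrac12|p|^2+\sum_k\chi_k(x)\Big[\ell_k(p+b_k(x))-\langle c_k(x),p\rangle-\tfrac12|p|^2\Big].$$

We arrange that the absolute value of the $k$-th term plus the norm of its gradient is at most $2^{-k}\varepsilon(1+|p|)$. Then $L$ is $C^1$ and obeys the stated bound. For each $x$ it is a convex combination of strictly convex functions of $p$.

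Since $|\nabla w_i|,|\nabla v_i|\le2i+1$, the function $u_k=\sum_{i\ge k}w_i$ lies in $W_0^{1,2}(\Omega_k)$, and $\|u_k\|_\infty\to0$. By (3.2),

$$L_p(x,\nabla u_k)=\sum_{i\ge k}J\nabla v_i\quad\text{a.e. in }\Omega_k,$$

and this field is square integrable and divergence-free. Competitors of finite energy lie in $W_0^{1,2}$, so strict convexity makes $u_k$ the unique solution. For every $i\ge k$ we have $|\nabla u_k|\ge i-1$ on a subdisc of $D_i$. ∎

EXAMPLE 3. Corollary 3.4 does not survive a smooth shift of the gradient. Let $\ell(p)=\sum_i\int_0^{p_i}\lceil t\rceil\,dt$, so that $q\in\partial\ell(p)$ exactly when $(p_i,q_i)\in\Sigma_1$ for $i=1,2$. Apply Lemma 3.5 in $D_k$ with $\eta=1$ and $m=n=k$, with errors of $C^k$ norm below $2^{-k}$. Their sums $b,c$ are then $C^\infty$. Put

$$L=\ell(p+b(x))+u\operatorname{div}c(x).$$

As above, $u_k=\sum_{i\ge k}w_i$ solves $(P)$ on $\Omega_k$ with $\varphi=0$. Any solution $u$ gives equality in the subgradient inequality, so $\sigma\in\partial\ell(\nabla u+b)$ a.e. Where $\sigma=(i,i)$, this forces $|\nabla u|\ge i-2$. Thus no solution is Lipschitz.

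## 4. - The auxiliary problem

In this section and the next we assume (H1)-(H3), fix $r$, and put $r'=r+2$ and $L^0=L(0,\cdot)$. Subtracting a linear function of $p$ does not affect the problem, so we assume $\nabla L^0(0)=0$.

Let $\mathcal H=\operatorname{int}\operatorname{dom}(L^0)^*$. By (H2), this open convex set contains the range of $\nabla L^0$. We make the following choices in order.

1. Choose $s_1>r'$ and $\gamma$ with $0<\gamma<\Gamma_{L^0}(r',s_1)$. Put $s_2=s_1+1+2r'$.
2. Put $Q_t=\operatorname{co}\nabla L^0(s_2\overline B)+t\overline B$, and choose $\tau\in(0,1)$ with $Q_{3\tau}\subset\mathcal H$.
3. Choose $s>s_2$ so that $\nabla L^0(p)\notin Q_{3\tau}$ for $|p|=s$. This is possible because $\partial(L^0)^*$ is bounded on $Q_{3\tau}$.
4. Choose a compact convex set $K\subset\mathcal H$ whose interior contains $Q_{3\tau}$ and $\nabla L^0((s+1)\overline B)$, and whose support function $N$ is smooth away from $0$. Note that $N(p)\ge3\tau|p|$.

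Suppose $\ell$ is differentiable, strictly convex and superlinear, and $\nabla\ell$ is sufficiently close to $\nabla L^0$ on $s\overline B$. Then

$$\Gamma_\ell(r',s_1)>\gamma,\qquad\nabla\ell(s_2\overline B)\subset Q_\tau,\qquad(\nabla\ell)^{-1}(Q_{2\tau})\subset sB. \tag{4.1}$$

The first property follows from Proposition 2.1(c), and the second is clear. For the third, $\nabla\ell$ is a homeomorphism of the plane, so the preimage is connected. It contains $0$ and misses the circle $|p|=s$.

Our auxiliary Lagrangian is

$$F(\omega,p)=\inf_{p'}\{L(\omega,p')+N(p-p')\}.$$

LEMMA 4.1. *There are $R,S,C>0$ such that, for $|x|,|u|\le R$, the function $F(\omega,\cdot)$ is convex and differentiable, and:*

(a) *$F\le L$, with equality for $|p|\le s+1$ and strict inequality for $|p|>S$;*

(b) *$|F-N|\le C$, $|F_p|\le C$, and $|F(\omega,p)-F(\omega',p)|\le C|\omega-\omega'|^\alpha$ for all $p$;*

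(c) *$F(\omega,\cdot)$ satisfies* (2.2) *with $C_0=C$;*

(d) *$F(\omega,p+k)+F(\omega,p-k)-2F(\omega,p)\le C|k|^2/|p|$ for $|p|\ge2S+2$ and $|k|\le1$.*

PROOF. For some $\eta>0$ we have $K+3\eta\overline B\subset\mathcal H$, so $L^0\ge N+3\eta|\cdot|-C$. Hence, on a large circle and for small $\omega$,

$$L(\omega,p)-L(\omega,0)\ge N(p)+\eta|p|.$$

Convexity extends this outside the circle. Since $N$ is subadditive, we obtain

$$L(\omega,p')+N(p-p')\ge N(p)+\eta|p'|-C\quad\text{for all }p,p'.$$

Comparison with $p'=0$ shows that the infimum is attained, and only in a fixed disc $S\overline B$. This gives the inequalities in (a). It also shows that $F$ is convex and uniformly Lipschitz in $p$, and gives the other two bounds in (b).

Let $p'$ attain the infimum at $p$. Using $p'+k$ as a competitor at $p+k$, and applying (H3), gives differentiability and (c). Using $p'$ as a competitor at $p\pm k$ gives (d), because $\|\nabla^2N(p)\|\le C/|p|$.

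Finally, $L_p(\omega,\cdot)\to\nabla L^0$ locally uniformly as $\omega\to0$ [16, Thm. 25.7]. For small $R$ and $|p|\le s+1$, the vector $q=L_p(\omega,p)$ therefore lies in $K$. Then

$$L(\omega,p')+N(p-p')\ge L(\omega,p')+\langle q,p-p'\rangle\ge L(\omega,p),$$

which completes (a). ∎

Shrink $R$ so that (4.1) holds for $F(\omega,\cdot)+\varepsilon|\cdot|^2$ and its mollifications of radius $\mu$, whenever $\varepsilon,\mu>0$ are small. Extend $F$ to all real $u$ by projecting $u$ onto $[-R,R]$, and set

$$\Lambda_\varepsilon(u)=\int_\Omega F(x,u,\nabla u)+\varepsilon|\nabla u|^2\,dx.$$

The direct method provides a minimizer in $\varphi+W_0^{1,2}(\Omega)$.

PROPOSITION 4.2. *There is $\delta_0\in(0,R)$ with the following property. If $0<\varepsilon\le\delta_0$ and $(\Omega,\varphi)$ is a smooth datum of rank $r'$ with $\Omega\subset\delta_0B$, then every minimizer of $\Lambda_\varepsilon$ satisfies $|\nabla u|\le s$ a.e.*

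Let us first see why this suffices.

PROOF OF THEOREM 3.1. Take $\delta<\delta_0$ with $\delta+2s\delta<R$. By Propositions 4.2 and 2.2, $\int_\Omega F$ has a minimizer $u$ in $\varphi+W^{1,1}_0(\Omega)$ with $|\nabla u|\le s$. It is admissible for $(P_R)$. For any admissible $v$, Lemma 4.1(a) gives

$$\Lambda(u)=\int_\Omega F(x,u,\nabla u)\le\int_\Omega F(x,v,\nabla v)\le\Lambda(v).$$

Thus $u$ is a solution. If $v$ is another, then $F=L$ a.e. along $v$, so $|\nabla v|\le S$. ∎

From here to the end of §5, $u$ is a minimizer as in Proposition 4.2. Constants $C$ do not depend on $\varepsilon$, on the datum or on $u$. Each estimate from above has a counterpart from below with the same proof.

LEMMA 4.3. *Let $G$ be the intersection of $\Omega$ with a disc. Let $w$ be $s$-Lipschitz, with $u\le w$ on $\partial G$, and put $\Phi(t)=\int_G(u-w-t)_+$. Then $\Phi(0)\le C|G|^{3/2}$, and*

$$\operatorname{ess\,sup}_G(u-w)\le t+C\Phi(t)^{1/3}\qquad\text{for all }t\ge0.$$

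PROOF. Let $Z_t=\{x\in G:u>w+t\}$. Comparing $u$ with $\min(u,w+t)$ and using Lemma 4.1(b), we get $\int_{Z_t}|\nabla(u-w)|\le C|Z_t|$. The Sobolev and Hölder inequalities then give $\Phi(t)\le C|Z_t|^{3/2}$. Since $\Phi'(t)=-|Z_t|$ a.e., we have $(\Phi^{1/3})'\le-1/C$ as long as $\Phi>0$. ∎

LEMMA 4.4. *If $\delta_0$ is small, then for each $y\in\partial\Omega$ there are affine functions $w^\pm$ of slope at most $s_2$ with $w^\pm(y)=\varphi(y)$ and $w^-\le u\le w^+$ in $\Omega$.*

PROOF. Put $\ell=F(y,\varphi(y),\cdot)+\varepsilon|\cdot|^2$. Use coordinates in which $y=0$ and the inner normal is $\nu=(0,1)$. Let $a=a^+$ in (2.1), and put $\bar u=u-\varphi(0)-\langle a,x\rangle$.

Let $\psi:[0,\infty)\to[0,\infty)$ be the inverse of the increasing function

$$\lambda\mapsto\langle\nabla\ell(a+\lambda\nu)-\nabla\ell(a),\nu\rangle.$$

By (4.1), $|a+\psi(m)\nu|<s_1$ for $m\le\gamma$. Set

$$\beta=\alpha/2,\qquad\rho_j=2^{1-j}\operatorname{diam}\Omega,\qquad c_j=\rho_j^{\alpha\beta/2},\qquad m_j=\sum_{0\le i<j}c_i.$$

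For small $\delta_0$ we have $m_j\le\gamma$ and $2\rho_j^\beta\le1$ for all $j\ge0$. We claim that for $j\ge1$,

$$\bar u\le\psi(m_j)x_2+\rho_j^{1+\beta}\quad\text{in }\Omega\cap\rho_jB. \tag{4.2}$$

Suppose that $j=0$ or that (4.2) holds for $j$. Write $\rho=\rho_j$, and define on $G=\Omega\cap\rho B$

$$w(x)=\int_0^{x_2}\psi(m_{j+1}-c_jh/\rho)\,dh+\rho^{\beta-1}|x|^2.$$

The integral lies between $\psi(m_j)x_2$ and $\psi(m_{j+1})x_2$, so $\bar u\le w$ on $\partial G$. Let $t\ge0$, $Z_t=\{x\in G:\bar u>w+t\}$ and $\Phi(t)=\int_G(\bar u-w-t)_+$.

On $Z_t$ we have $0\le w+t<\bar u\le C\rho$. This follows from (4.2), or from Lemma 4.3 when $j=0$. Minimality and Lemma 4.1(b) therefore give

$$\int_{Z_t}\ell(\nabla u)-\ell(a+\nabla w)\le C\rho^\alpha|Z_t|. \tag{4.3}$$

Put $p(x)=a+\psi(m_{j+1}-c_jx_2/\rho)\nu$ and $\xi=\nabla\ell(p)$. The field $\xi$ depends only on $x_2$, so $\operatorname{div}\xi=-c_j/\rho$ by the definition of $\psi$. Also $|a+\nabla w-p|\le2\rho^\beta$. Convexity and (2.2) yield

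$$\langle\xi,\nabla(\bar u-w)\rangle\le\ell(\nabla u)-\ell(a+\nabla w)+C\rho^{\beta(1+\alpha)}.$$

Integrate over $Z_t$, using (4.3) and $\beta(1+\alpha)\le\alpha$. The left side becomes $c_j\Phi(t)/\rho$, so

$$\Phi\le-C\rho^{1+\beta+\alpha\beta/2}\,\Phi'\quad\text{a.e.}$$

Since $\Phi(0)\le C\rho^3$, at $t=\rho^{1+\beta}/20$ we get $\Phi(t)\le C\rho^3\exp(-\rho^{-\alpha\beta/2}/C)$. For small $\delta_0$, Lemma 4.3 now gives $\bar u\le w+\rho^{1+\beta}/10$ in $G$. As $\frac14+\frac1{10}<2^{-3/2}\le2^{-1-\beta}$, this proves (4.2) for $j+1$.

Using (4.2) on each annulus $\rho_{j+1}\le|x|<\rho_j$, we obtain

$$u(x)\le\varphi(y)+(s_1+1)|x-y|.$$

By taking a countable dense set of boundary points, we see that for a.e. $x$ this holds for all $y\in\partial\Omega$. Apply it with the boundary point $y'$ nearest to $x$. Since $|x-y'|\le\langle\nu,x-y\rangle$, condition (2.1) gives

$$u(x)\le\varphi(y)+\langle a+(s_1+1+r')\nu,\,x-y\rangle.$$

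The right side is $w^+$. The function $w^-$ is obtained in the same way. ∎

## 5. - The flux at small scales

We shall compare $u$, on a sequence of shrinking discs, with solutions of autonomous problems. The next lemma says that if the flux of such a solution respects a linear bound outside a small set, then it nearly respects that bound everywhere in a smaller disc.

LEMMA 5.1. *Let $\ell$ be regular with $\|\nabla^2\ell\|\le M$. Let $v$ be smooth in $G=\Omega\cap B(\bar x,\rho)$, up to $\partial\Omega\cap B(\bar x,\rho)$, and suppose that $\sigma=\nabla\ell(\nabla v)$ is divergence-free. Let $e$ be a unit vector with $\langle\sigma,e\rangle<t$ on $\partial\Omega\cap B(\bar x,\rho)$, and put $Z=\{x\in G:\langle\sigma,e\rangle>t\}$.*

(a) *If $\overline\Omega\subset B(\bar x,\rho)$, then $Z$ is empty.*

(b) *If $|Z|\le\rho^2/4$, then in $\Omega\cap B(\bar x,\rho/2)$ we have, with an absolute constant $C$,*

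$$\langle\sigma,e\rangle\le t+\frac C{\rho^2}\,(M|Z|)^{1/2}\left(\int_Z\|\nabla^2\ell(\nabla v)\|\,|\nabla v|^2\right)^{1/2}.$$

PROOF. Rotate so that $e=(0,1)$, and write $A=\nabla^2\ell(\nabla v)$ and $f=\partial_1v$. Since $\operatorname{div}\sigma=0$,

$$J\nabla\sigma_2=\partial_1\sigma=A\nabla f.$$

Let $\phi=(\sigma_2-t)_+$, extended by zero to $B(\bar x,\rho)$. It is locally Lipschitz and vanishes near $\partial\Omega$.

Fix $\varrho<\rho$. Let $\phi'$ equal $(\phi-\max_{\partial B(\bar x,\varrho)}\phi)_+$ in $B(\bar x,\varrho)$ and zero elsewhere. It is Lipschitz with compact support in $G$, so

$$0=\int\langle J\nabla\phi',\nabla f\rangle=\int_{\{\phi'>0\}}\langle A\nabla f,\nabla f\rangle.$$

Hence $\nabla\phi'=0$ and $\phi'=0$. Thus the maximum of $\phi$ over the closed disc of radius $\varrho$ is attained on its boundary. This proves (a).

Let $\chi$ be a cutoff in $B(\bar x,\rho)$, equal to $1$ on $B(\bar x,3\rho/4)$, with $|\nabla\chi|\le C/\rho$. Testing the divergence-free field $J\nabla\phi=1_ZA\nabla f$ against $\chi^2f$ gives

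$$\int\chi^2|\nabla\phi|^2\le M\int_Z\chi^2\langle A\nabla f,\nabla f\rangle\le\frac{CM}{\rho^2}\int_Z\|A\|f^2. \tag{5.1}$$

Let $m=\sup_{B(\bar x,\rho/2)}\phi$. Since $|Z|\le\rho^2/4$, the radii $\varrho\in(\rho/2,3\rho/4)$ whose circles are not contained in $Z$ have measure at least $\rho/8$. On each such circle, $\phi$ takes the value $0$ and a value at least $m$. Therefore

$$m\rho/8\le\int_Z\chi|\nabla\phi|,$$

and (b) follows from (5.1) and the Cauchy-Schwarz inequality. ∎

PROOF OF PROPOSITION 4.2. Fix a Lebesgue point $\bar x\in\Omega$ of $u$ and $\nabla u$. Set

$$\ell=F(\bar x,u(\bar x),\cdot)+\varepsilon|\cdot|^2,\qquad\sigma=\nabla\ell(\nabla u),$$

and, for $j\ge0$,

$$\rho_j=2\cdot4^{-j}\operatorname{diam}\Omega,\quad G_j=\Omega\cap B(\bar x,\rho_j),\quad\mu_j=\rho_j^{\alpha/(1+\alpha)},\quad\lambda_j=\mu_j^{\alpha^2/(1+\alpha)}.$$

The mollification $\ell_j=\ell^{\mu_j}$ is regular. Let $v_j$ minimize $\int_{G_j}\ell_j(\nabla v)$ in $u+W_0^{1,2}(G_j)$, and put $\sigma_j=\nabla\ell_j(\nabla v_j)$. We prove by induction that

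$$(A_j)\qquad\operatorname{ess\,osc}_{G_j}u\le C_1\rho_j,\qquad\int_{G_j}|\nabla u|+\varepsilon|\nabla u|^2\le C_1\rho_j^2;$$

$$(B_j)\qquad\sigma_j\in Q_{\tau_j}\ \text{ in }\Omega\cap B(\bar x,\rho_j/2),\qquad\text{where }\tau_j=\tau+C_2\sum_{i<j}\lambda_i.$$

We choose $C_1$ first, then $C_2$, and $\delta_0$ last, so that in particular $\tau_j\le2\tau$ for all $j$. Constants denoted by $C'$ may depend on $C_1$, while those denoted by $C$ do not. Neither depends on $j$ or $C_2$.

Step 1. *The boundary and the first scale*

By comparison, $v_j$ lies between the affine functions of Lemma 4.4. At each $y\in\partial\Omega\cap B(\bar x,\rho_j)$, its gradient thus lies on the segment joining their slopes. By (4.1),

$$\sigma_j\in Q_\tau\quad\text{on }\partial\Omega\cap B(\bar x,\rho_j). \tag{5.2}$$

Lemma 5.1(a), applied in every direction, gives $(B_0)$. Comparison with $\varphi$ and Lemma 4.3 give $(A_0)$ when $C_1$ is large.

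Step 2. *Consequences of $(A_j)$*

The maximum principle keeps $v_j$ between the essential bounds of $u$ in $G_j$. By Lemma 4.1(b) and (2.4), the integrand of $\Lambda_\varepsilon$ therefore differs from $\ell_j$ by at most $C'\rho_j^\alpha$ along both $u$ and $v_j$. The Euler equation for $v_j$ and the minimality of $u$ give

$$\int_{G_j}\mathcal E_{\ell_j}(\nabla u,\nabla v_j)=\int_{G_j}\ell_j(\nabla u)-\ell_j(\nabla v_j)\le C'\rho_j^{2+\alpha}. \tag{5.3}$$

Now $\rho_j^\alpha=\mu_j\lambda_j^{1+1/\alpha}$, and $|\nabla\ell_j-\nabla\ell|\le C\mu_j^\alpha\le\lambda_j$ for small $\delta_0$. Hence (2.3) yields

$$\big|\{x\in G_j:|\sigma-\sigma_j|>2\lambda_j\}\big|\le C'\mu_j\rho_j^2. \tag{5.4}$$

The minimality of $v_j$ also gives

$$\int_{G_j}|\nabla v_j|+\varepsilon|\nabla v_j|^2\le C'\rho_j^2. \tag{5.5}$$

Step 3. *$(A_j)$ and $(B_j)$ imply $(A_{j+1})$*

In $\Omega\cap B(\bar x,\rho_j/2)$ we have $\sigma_j\in Q_{2\tau}$, so $|\nabla v_j|<s$ by (4.1). Since $Q_{3\tau}\subset K$, it follows that on this set

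$$\mathcal E_{\ell_j}(\nabla u,\nabla v_j)\ge N(\nabla u)-\langle\sigma_j,\nabla u\rangle+\varepsilon|\nabla u|^2-C\ge\tau|\nabla u|+\varepsilon|\nabla u|^2-C.$$

Take $\delta_0$ so small that $C'\rho_0^\alpha\le1$ in (5.3). Then the integral of $|\nabla u|+\varepsilon|\nabla u|^2$ over this set is at most $C\rho_j^2$.

Extend $u$ by $\varphi$ outside $\Omega$. There is $\varrho\in(\rho_j/4,\rho_j/2)$ such that the trace of $u$ on $\partial B(\bar x,\varrho)$ has oscillation at most $C\rho_j$. If the closed disc meets $\partial\Omega$, then by convexity the circle contains a point outside $\Omega$, where $u=\varphi$. So in every case $u$ has oscillation at most $C\rho_j$ on the boundary of $\Omega\cap B(\bar x,\varrho)$. Lemma 4.3, with constant $w$, gives a bound of the same form inside.

These constants do not depend on $C_1$. We fix $C_1$ large enough to obtain $(A_{j+1})$.

Step 4. *$(A_{j-1})$, $(A_j)$ and $(B_{j-1})$ imply $(B_j)$*

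Given a unit vector $e$, apply Lemma 5.1 to $v_j$ with

$$t=\max\{\langle q,e\rangle:q\in Q_{\tau_{j-1}}\}+4\lambda_{j-1},\qquad M=C\mu_j^{\alpha-1}.$$

The boundary hypothesis holds by (5.2). On $Z$ we have $|\sigma_j-\sigma_{j-1}|>4\lambda_{j-1}$. Using (5.4) for both $j-1$ and $j$, we find

$$|Z|\le C'\mu_j\rho_j^2\le\rho_j^2/4,\qquad M|Z|\le C'\mu_j^\alpha\rho_j^2.$$

Lemma 4.1(d) shows that

$$\|\nabla^2\ell_j(p)\|\,|p|^2\le C(M+|p|+\varepsilon|p|^2).$$

By (5.5), the integral in Lemma 5.1(b) is thus at most $C'\rho_j^2$. We conclude that

$$\langle\sigma_j,e\rangle\le t+C'\mu_j^{\alpha/2}\le t+C'\lambda_{j-1}\quad\text{in }\Omega\cap B(\bar x,\rho_j/2).$$

Since $e$ is arbitrary, $(B_j)$ holds with $C_2=4+C'$.

Step 5. *Conclusion*

The induction is complete. By $(B_j)$ and (5.4), $\sigma$ lies within $2\lambda_j$ of $Q_{2\tau}$ on $G_{j+1}$, outside a set of measure $o(\rho_j^2)$. Since $\nabla u$ is approximately continuous at $\bar x$, we get $\nabla\ell(\nabla u(\bar x))\in Q_{2\tau}$. By (4.1), $|\nabla u(\bar x)|<s$. ∎

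This completes the proof of Theorem 3.1.

## 6. - Intermediate existence for separated Lagrangians

Without (H3), closeness in energy no longer controls the flux, and a different argument is needed. Theorem 3.3 rests on the following maximum principle, whose error term does not depend on $\ell$.

PROPOSITION 6.1. *Let $\ell$ be regular, let $\Omega\subset\mathbb R^2$ be a bounded convex open set of diameter $d$, and let $u\in C^\infty(\overline\Omega)$. Put $\sigma=\nabla\ell(\nabla u)$. If $|\operatorname{div}\sigma|\le\kappa$ in $\Omega$ and $|\nabla u|<s$ on $\partial\Omega$, then*

$$\operatorname{dist}\big(\sigma(x),\nabla\ell(s\overline B)\big)\le\kappa d/2\qquad\text{for all }x\in\Omega.$$

The proof doubles the variables as in [13], with Cellina's comparison function [4] as the kernel. Instead of examining a maximum point, we bound the index of the critical points, in the manner of Andreotti and Frankel [1].

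PROOF. Suppose the conclusion fails at $\bar x$, and put $q=\sigma(\bar x)$. Choose $c>\kappa/2$ with $cd<\operatorname{dist}(q,\nabla\ell(s\overline B))$.

Step 1. *Reductions*

After adding a small multiple of $|x-\bar x|^2$ to $u$, we may assume that $\nabla^2u(\bar x)$ is invertible, that $|\operatorname{div}\sigma|<2c$, and that $|\nabla u|<s'<s$ on $\partial\Omega$.

The set $E=\{|\nabla u|\ge s'\}$ is compact in $\Omega$ and contains $\bar x$ in its interior. Extend $u$ to the plane by composing it with the projection onto $\overline\Omega$. The extension has gradient at most $s'$ a.e. outside $E$. Gluing it to a fine mollification of itself, by a cutoff supported in $\Omega$, we obtain $u\in C^\infty(\mathbb R^2)$, unchanged near $E$, with $|\nabla u|\le s$ outside $E$.

Let $H=\ell^*$, which is regular, and put $m(z)=\nabla H(q-cz)$. By the choice of $c$,

$$s_*:=\min_{|z|\le d}|m(z)|>s.$$

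Writing $z=x-y$, define on $\mathbb R^4$

$$W(x,y)=u(x)-u(y)+\frac{H(q-cz)-H(q)}{c}.$$

Then $\nabla W=(\nabla u(x)-m(z),\ m(z)-\nabla u(y))$. Moreover $W=0$ when $z=0$, and

$$|z|^2/C-C\le W\le C(1+|z|^2). \tag{6.1}$$

Step 2. *Critical points in $E\times E$ have at least two positive Hessian eigenvalues*

At such a point $\nabla u(x)=\nabla u(y)=m(z)$. Put $A=\nabla^2\ell(m(z))$, so that $\nabla^2H(q-cz)=A^{-1}$. Evaluated at $(A^{1/2}\xi,A^{1/2}\eta)$, the Hessian form of $W$ is

$$\mathcal Q(\xi,\eta)=\langle X\xi,\xi\rangle-\langle Y\eta,\eta\rangle+c|\xi-\eta|^2,$$

where $X=A^{1/2}\nabla^2u(x)A^{1/2}$ and $Y=A^{1/2}\nabla^2u(y)A^{1/2}$. The traces of $X$ and $Y$ are $\operatorname{div}\sigma(x)$ and $\operatorname{div}\sigma(y)$. Therefore

$$\mathcal Q(\xi,\eta)+\mathcal Q(J\xi,-J\eta)=(2c+\operatorname{tr}X)|\xi|^2+(2c-\operatorname{tr}Y)|\eta|^2$$

is positive definite. Any three-dimensional subspace of $\mathbb R^4$ contains a nonzero $(\xi,\eta)$ together with $(J\xi,-J\eta)$. So $\mathcal Q$ cannot be nonpositive on such a subspace, which proves the claim.

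Step 3. *An ascending flow*

Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $E$. For small $\zeta\in\mathbb R^4$ set

$$\widehat W=W+\chi(x)\chi(y)\langle\zeta,(x,y)\rangle,$$

$$V=\chi(x)\chi(y)\nabla\widehat W+\big((\chi(x)-1)m(z),\ (1-\chi(y))m(z)\big).$$

By Sard's theorem we may take $-\zeta$ to be a regular value of $\nabla W$. Then $\widehat W$ has finitely many critical points in $E\times E$, all nondegenerate. For small $\zeta$, each has at least two positive eigenvalues, by Step 2 and compactness. Near $E\times E$ we have $V=\nabla\widehat W$, so their stable manifolds under the flow of $V$ have dimension at most two. The flow is complete, because $|V|\le C(1+|z|)$.

The set $\mathcal X=\{(x,y):|m(z)|\ge s_*\}$ is forward invariant. Indeed, outside $\mathcal X$ we have $|z|>d$, so $\chi(x)\chi(y)=0$ and

$$\frac{d}{dt}|m|^2=2c\,\big(2-\chi(x)-\chi(y)\big)\big\langle\nabla^2H(q-cz)\,m,m\big\rangle\ge0.$$

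Uniformly on $\mathcal X$,

$$\langle V,\nabla\widehat W\rangle\ge\chi(x)\chi(y)|\nabla W|^2+\big(2-\chi(x)-\chi(y)\big)s_*(s_*-s)-O(|\zeta|).$$

On $\mathcal X\setminus(E\times E)$ we also have $|\nabla W|\ge s_*-s$. Thus, for small $\zeta$, $\langle V,\nabla\widehat W\rangle$ has a positive lower bound there. On $E\times E$ it equals $|\nabla\widehat W|^2$.

Consider a forward orbit in $\mathcal X$ along which $\widehat W$ stays bounded. By (6.1) its speed is bounded, and it spends a finite total time outside $E\times E$. It is therefore bounded. Its limit set is connected and consists of zeros of $\langle V,\nabla\widehat W\rangle$, so it is a single critical point. Consequently $\widehat W$ increases to $+\infty$ along every orbit in $\mathcal X$ that avoids the stable manifolds.

Step 4. *A loop*

Let $y(\theta)$ describe a small circle about $\bar x$, and put

$$z(\theta)=h\big(\nabla u(y(\theta))-\nabla u(\bar x)\big),\qquad x(\theta)=y(\theta)+z(\theta).$$

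Since $m(0)=\nabla u(\bar x)$, for small $h>0$ we have on this loop $|z|<d$ and

$$W=h\,|\nabla u(y)-\nabla u(\bar x)|^2+O(h^2)>0.$$

The curve $z(\theta)$ has winding number $\pm1$ about $0$, because $\nabla^2u(\bar x)$ is invertible. Let $z_*$ be the zero of $m$. Since $|z_*|>d$, the winding number about $z_*$ is $0$.

Take $\zeta$ so small that the minimum of $\widehat W$ on the loop exceeds its supremum on $\{z=0\}$. Almost every translate of the loop in $\mathbb R^4$ misses the stable manifolds, since $1+2<4$. Choose such a translate, close enough to keep the properties just listed, and move it by the flow.

It never meets $\{z=0\}$, because $\widehat W$ increases. It never meets $\{z=z_*\}$, because it stays in $\mathcal X$. Both winding numbers are therefore preserved.

On the other hand, $\widehat W$ increases to $+\infty$ at each point of the loop, and does so uniformly by compactness. By (6.1), we eventually have $|z|>|z_*|$ on the whole loop. The two winding numbers are then equal, a contradiction. ∎

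PROOF OF THEOREM 3.3. Let $d=\operatorname{diam}\Omega$.

Step 1. *The smooth case*

Suppose that $\ell$ is regular and that $g$ and the datum are smooth. A minimizer $u\in C^\infty(\overline\Omega)$ exists, and its flux $\sigma$ satisfies $|\operatorname{div}\sigma|\le\kappa$. Choose $\kappa'>\kappa$ with $\kappa'd<\Gamma_\ell(r,s)$.

Let $y\in\partial\Omega$ have inner normal $\nu$. Define $\psi\ge0$ on $[0,d]$ by

$$\langle\nabla\ell(a^++\psi(h)\nu)-\nabla\ell(a^+),\nu\rangle=\kappa'(d-h),$$

and put

$$w^+(x)=\varphi(y)+\langle a^+,x-y\rangle+\int_0^{\langle\nu,x-y\rangle}\psi(h)\,dh.$$

Then $\operatorname{div}\nabla\ell(\nabla w^+)=-\kappa'$ and $w^+\ge u$ on $\partial\Omega$, so $w^+\ge u$ in $\Omega$. The definition of $\Gamma_\ell(r,s)$ gives $|\nabla w^+|<s$. A lower barrier $w^-$ is built in the same way. The vector $\nabla u(y)$ lies on the segment joining $\nabla w^-(y)$ to $\nabla w^+(y)$, so $|\nabla u(y)|<s$.

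If $|\nabla u(x)|\ge t$ at some point, then

$$\operatorname{dist}\big(\sigma(x),\nabla\ell(s\overline B)\big)\ge\Gamma_\ell(s,t)>\kappa d/2,$$

contrary to Proposition 6.1. Hence $|\nabla u|<t$.

Step 2. *Existence in general*

Let $\tilde\ell$ be the supremum of the affine functions supporting $\ell$ at points of $(t+1)\overline B$. It is convex and Lipschitz, it lies below $\ell$, and it equals $\ell$ on that disc. Extend $g$ by zero for $x\notin\Omega$, and let $g_k$ be its mollification of radius $1/k$ in $(x,u)$, so that $|\partial_ug_k|\le\kappa$. Put $\ell_k=\tilde\ell^{\,1/k}+|\cdot|^2/k$, which is regular.

By Proposition 2.1(c), condition (3.1) holds for $\ell_k$ and the smooth data $(\Omega_k,\varphi_k)$ of §2.2 when $k$ is large. Step 1 and Proposition 2.2 then give a minimizer $u$ of $\int_\Omega\tilde\ell(\nabla u)+g(x,u)$ with $|\nabla u|\le t$. Since $\tilde\ell\le\ell$, with equality along $u$, this function solves $(P)$.

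Step 3. *All solutions*

Let $u_*$ be any solution of $(P)$. Replace $g$ by $g+\varepsilon|u-u_*(x)|$, with $\varepsilon>0$ so small that (3.1) holds for $\kappa+\varepsilon$. The new problem has $u_*$ as its only solution, and by Step 2 it has a solution with gradient bounded by $t$. Thus $|\nabla u_*|\le t$ a.e. ∎
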